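# Robust Local Asymptotic Stability of PWA Systems with Uncertain Partitions is $\Sigma^0_3$-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the limits of stability certificates for the uncertain discrete-time Piecewise-Affine (PWA) systems of Nair and Stürz, with stability required for every parameter sequence. When the partition is static, local asymptotic stability is exponential and always has a finite certificate. We show that one scalar parameter moving the partition can destroy both properties. For rational data, already in dimension 20, local asymptotic stability is $\Sigma^0_3$-complete, global asymptotic stability is $\Pi^0_2$-complete, and worst-case convergence can be as slow as any prescribed computable rate. Consequently, every sound, computable hierarchy of stability tests misses some globally asymptotically stable system. We also give a stable planar system with no semialgebraic strict Lyapunov function, and a smoothly stabilizable four-dimensional system that no finite-dimensional semialgebraic controller stabilizes.

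## I. Introduction

Piecewise-Affine (PWA) dynamics in discrete time take the form
$$x(t+1)=A_ix(t)+B_iu(t)+c_i\quad\text{when }x(t)\in\Omega_i,\tag{1}$$
where the polyhedra $\Omega_i$ partition the state space. Stability is usually established with a Piecewise-Quadratic (PWQ) Lyapunov function computed from Linear Matrix Inequalities (LMIs), either region by region [2] or through an implicit description of the regions [3].

In contact problems the partition itself can be uncertain. Nair and Stürz [1] model this by writing the dynamics as a Difference of Convex (DC) functions whose coefficients range over a polytope. They propose sufficient LMI conditions for exponential stabilization by a PWA policy. One might hope to extend their method, with other decompositions, richer Lyapunov functions or richer multipliers such as those of [4], until every robustly stable equilibrium is certified.

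The closest known lower bound is due to Blondel, Bournez, Koiran and Tsitsiklis [5]. Using Hooper's theorem [6], they showed that global asymptotic stability of continuous PWA maps is undecidable. This does not exclude a complete family of certificates, and for local stability of (1) such a family exists. Ben-Amram [7] proved $\Pi^0_2$-completeness of mortality for PWA maps over the integers, where the unbounded state space is essential. For polynomial vector fields, Lyapunov stability and global asymptotic stability were recently shown to be undecidable [8], [9]. There are also stable polynomial vector fields without analytic [10] or continuous semialgebraic [11] Lyapunov functions. We know of no $\Sigma^0_3$ lower bound for stability in any of these classes.

In this article, we locate the limit of the approach of [1]. Standard arguments show that, in dimension at least two and after a change of decomposition, its class of Lyapunov functions covers every locally *exponentially* stable system. With a static partition, this includes every locally asymptotically stable system. With a moving partition the two notions separate, and we prove the following about asymptotic stability under arbitrary parameter sequences.

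- For rational data, local asymptotic stability rises from $\Sigma^0_1$ to $\Sigma^0_3$-complete. Twenty states and one scalar parameter suffice (Theorem 1). No sound family of checkable certificates is complete (Corollary 1).
- In the same class, worst-case convergence can be as slow as any prescribed computable rate (Theorem 2).
- PWQ Lyapunov functions already fail in dimension two, and PWA policies of bounded complexity fail in dimension four (Theorems 3 and 4).

The mechanism is that one parameter can enter both an offset and a slope. The offset compares the parameter with the size of the state, and the slope multiplies the two. The system can therefore behave differently at each distance from the origin.

Sections II and III fix the notation and the problem. Section IV develops the mechanism, Section V proves the main results, and Section VI treats the two small examples.

## II. Notation

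We write $\|\cdot\|$ for the maximum norm, except in Section VI-A, and set $\operatorname{sat}(s)=\min\{\max\{s,0\},1\}$. Polyhedra are closed. For a finite union $\mathcal R=\bigcup_i\{\xi: a_{ij}^\top\xi\le b_{ij}\ \forall j\}$, the function
$$\operatorname{viol}_{\mathcal R}(\xi)=\min_i\max\{0,\max_j(a_{ij}^\top\xi-b_{ij})\}$$
is nonnegative and vanishes exactly on $\mathcal R$.

We use two facts from real algebraic geometry [12]. First-order formulas over the real field define semialgebraic sets, and sentences with rational coefficients are decidable (Tarski's theorem). The fibres of a semialgebraic set have a uniformly bounded number of connected components.

A property is in $\Sigma^0_1$, $\Pi^0_2$ or $\Sigma^0_3$ if it is a decidable statement preceded by integer quantifiers $\exists$, $\forall\exists$ or $\exists\forall\exists$, respectively. Completeness refers to many-one reductions. Let $\varphi_e(k)$ denote the computation of algorithm number $e$ on input $k\ge1$. We use the following results [13].

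- "$\varphi_e(k)$ halts for all $k$" is $\Pi^0_2$-complete.
- "$\varphi_e(k)$ halts for all but finitely many $k$" is $\Sigma^0_3$-complete.
- (Recursion theorem.) For every decidable statement $S(e,k)$ there is an $e$ such that, for all $k$, $\varphi_e(k)$ halts exactly when $S(e,k)$ holds.

## III. Problem Formulation

Following [1], consider
$$\begin{aligned}x(t+1)&=f(w(t),x(t))+Bu(t),\qquad f(w,x)=Ax+\gamma(w,x)-\eta(w,x),\\
\gamma(w,x)&=\max_{1\le j\le\alpha}\{E_j(w)x+d_j(w)\},\qquad
\eta(w,x)=\max_{1\le l\le\beta}\{H_l(w)x+h_l(w)\},\end{aligned}\tag{2}$$
where $x\in\mathbb R^n$ and the maxima are entrywise.

**Assumption 1.** The slopes $E_j,H_l$ and offsets $d_j,h_l$ are affine in $w$, which ranges over a polytope $\mathcal W$.

**Assumption 2.** $f(w,0)=0$ for all $w\in\mathcal W$.

We call such a system a *DC model*, and call it *rational* if all its data are rational. Let $L\ge1$ be a Lipschitz constant of $f(w,\cdot)$ valid for all $w$. Until Section VI-B we take $u=0$, and a *trajectory* is a solution for any sequence $w(t)\in\mathcal W$. Define
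$$M(r,t)=\max\{\|x(t)\|:\ x(\cdot)\text{ is a trajectory and }\|x(0)\|\le r\}.$$

The model is *locally asymptotically stable* (LAS) if $M(r,t)\to0$ for some $r>0$. It is *globally asymptotically stable* (GAS) if this holds for every $r$. Both imply Lyapunov stability, because $M(r,t)\le L^tr$.

The model is *locally exponentially stable* (LES) if $M(r,t)\le C\rho^tr$ for some $C$ and $\rho<1$, all $t$ and all small $r$. Equivalently, there are $T\ge1$ and $r_0>0$ with
$$M(r,T)\le r/2\qquad\text{for all }r\le r_0.\tag{3}$$

*Remark 1.* In [1] the parameter is i.i.d., but the Lyapunov conditions are imposed for every value in $\mathcal W$. Our definitions adopt this worst-case requirement. We make no claim about almost sure stability.

A *certificate scheme* is a decidable relation between rational DC models and finite strings, called certificates, such that every model with a certificate is LAS. By Tarski's theorem, any computable sequence of sound LMI, bilinear matrix inequality or sum-of-squares tests is a scheme. The certificate is the index of a feasible test. We ask whether some scheme certifies every stable model.

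## IV. Scale-Dependent Programs from Moving Partitions

This section shows how to make a DC model run a program whose unit of counting depends on the distance to the origin. We first record a convenient way to specify models.

**Lemma 1.** Suppose each entry of $f$ is built by finitely many rational linear combinations, maxima and minima from functions $a(w)^\top x+b(w)$, with $a,b$ rational and affine. Then one can compute a rational decomposition (2) whose coefficients are affine in $w$.

*Proof.* Consider differences $g-h$, where $g,h$ are finite maxima of such functions. They are closed under linear combinations, since a sum of maxima is a maximum of sums. They are closed under maxima, and hence minima, because
$$\max\{g-h,g'-h'\}=\max\{g+h',g'+h\}-(h+h').$$
Repeating pieces makes their number equal across entries. ∎

For scalar $w\ge0$, the product $w\operatorname{sat}(s)=\min\{\max\{ws,0\},w\}$ is an admissible expression.

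The next lemma is a form of the Krasovskii–LaSalle invariance principle. It holds in any norm. Call $\delta>0$ a *stall level* if some trajectory has $\|x(t)\|=\delta$ for all $t\ge0$.

**Lemma 2.** Let $f$ be any continuous map with $\|f(w,x)\|\le\|x\|$ on $\mathcal W\times\mathbb R^n$. The system is GAS if and only if it has no stall level. It is LAS if and only if its stall levels do not accumulate at zero.

*Proof.* The sequence $M(r,t)$ is nonincreasing in $t$. Its limit $\delta$ is at least every stall level in $(0,r]$. It suffices to show that $\delta$ is itself a stall level when it is positive.

For each $t$, take a trajectory attaining $M(r,2t)$. Between times $t$ and $2t$ its norm lies in $[M(r,2t),M(r,t)]$. Shift this segment to start at time zero. By compactness and a diagonal argument, a subsequence of the shifted states and parameters converges at every time. The limit is a trajectory of constant norm $\delta$. ∎

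A *program with $d$ registers* is a finite union $\mathcal Q$ of rational polytopes in $[0,1]\times[0,1]^d\times[0,1]^d$. A value $\delta\in(0,1]$ is *live* if there is an infinite run $y^0,y^1,\dots$ with $(\delta,y^j,y^{j+1})\in\mathcal Q$ for all $j$.

**Proposition 1.** From a program with $d$ registers one can compute a rational DC model with $n=2d+2$, $\mathcal W=[0,1]$ and $\|f(w,x)\|\le\|x\|$, whose stall levels are exactly the live values.

*Proof.* Write $x=(s,z_1,\dots,z_{2d+1})$, $\sigma=\operatorname{sat}(s)$ and $z_0=\sigma w$. Define
$$\begin{aligned}s^+&=\max\{0,\ \sigma-\operatorname{viol}_{\mathcal R}(w,\sigma,z_0,\dots,z_{2d+1})\},\\
z_{i+1}^+&=\min\{\max\{z_i,0\},\sigma\},\qquad i=0,\dots,2d.\end{aligned}\tag{4}$$
Here $\mathcal R$ is the set on which one of the following holds.

- *Data:* $3w\ge2$, and $3z_i\le\sigma$ for some $i\in\{1,\dots,d\}$.
- *Marker:* $3w=\sigma$, and
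$$\big(3z_0,\ (3z_{d+1+i}-2\sigma)_{i=1}^d,\ (3z_i-2\sigma)_{i=1}^d\big)\in\sigma\mathcal Q.$$

For each polytope $\{G\xi\le g\}$ of $\mathcal Q$, the last condition is read as $G\xi\le\sigma g$. Thus $\mathcal R$ is a finite union of rational polyhedra, and Lemma 1 applies. Moreover,
$$\|x^+\|\le\sigma\le\|x\|,\tag{5}$$
which gives the norm inequality and Assumption 2.

Suppose a trajectory has constant norm $\delta>0$. By (5), $\sigma(t)=\delta\le1$ for all $t$. Since $s(t+1)\in[0,1]$, we get $s(t+1)=\delta$, so the violation is always zero. Each time is therefore either a data time, with $w\ge2/3$, or a marker time, with $w=\delta/3\le1/3$.

For $t\ge2d+1$ we have $z_i(t)=\delta w(t-i)$. A data time then has a marker among the preceding $d$ times. A marker time is preceded by $d$ data times, because $\mathcal Q$ lies in the unit cube. Hence markers eventually occur exactly $d+1$ steps apart.

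At a marker time $t$, put $y[t]=(3w(t-i)-2)_{i=1}^d$. Since $3z_0=\delta^2$, dividing the marker condition by $\delta$ gives
$$(\delta,\ y[t-d-1],\ y[t])\in\mathcal Q.$$
So $\delta$ is live.

Conversely, take an infinite run for $\delta$. For $j\ge0$ and $1\le i\le d$, set
$$w(j(d+1))=\delta/3,\qquad w(j(d+1)-i)=(2+y_i^j)/3.$$
Start at time $d+1$ from $s=\delta$ and $z_i=\delta w(d+1-i)$. The violation vanishes at every step, and the norm remains $\delta$. ∎

## V. Limits of Stability Certificates

We first identify the models that can be certified. We then assign a different Turing machine to each of infinitely many scales and derive the lower bounds.

### A. Static Partitions and Exponential Stability

The two propositions below adapt standard homogeneity and converse Lyapunov arguments.

**Proposition 2.** LAS implies LES in each of the following cases:

1. The partition is static: finitely many polyhedra independent of $w$ cover a neighbourhood of the origin, and every $f(w,\cdot)$ is affine on each.
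2. The offsets do not depend on $w$.
3. The slopes do not depend on $w$.

Moreover, one certificate scheme certifies all rational LES models. In these three cases, LAS is therefore a $\Sigma^0_1$ property.

*Proof.* In each case, $\Gamma=\{(x,f(w,x)):x\in\mathbb R^n,w\in\mathcal W\}$ coincides with a cone, not necessarily convex, in a ball of some radius $\epsilon$ about the origin.

In case 1, only polyhedra containing the origin matter locally. They are locally cones, and $f(w,\cdot)$ is linear on them by Assumption 2. In case 2, pieces with nonmaximal offset are inactive near the origin, uniformly in $w$, and the maximal offsets cancel. In case 3, $f$ is PWA jointly in $(w,x)$, so $\Gamma$ is a finite union of polyhedra.

By LAS, choose $r_0$ with $M(r_0,t)\to0$ and $M(r_0,t)<\epsilon/L$ for all $t$. Let $x(\cdot)$ be a trajectory with $\|x(0)\|\le\lambda r_0$, where $0<\lambda\le1$. If $x(\cdot)/\lambda$ is a trajectory up to time $t$, then $\|x(t)/\lambda\|<\epsilon/L$ and $\|x(t+1)/\lambda\|<\epsilon$. The cone property extends it to time $t+1$. Induction gives $M(\lambda r_0,t)\le\lambda M(r_0,t)$, and (3) follows.

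Finally, for given $T$, the existence of $r_0$ in (3) is decidable. So $T$ is a certificate. ∎

Put $\tilde\gamma(w,x)=\gamma(w,x)-\gamma(w,0)$, and define $\tilde\eta$ likewise. The Lyapunov candidates of [1, Section V-C] are quadratic forms $V(w,x)$ in $(x,\tilde\gamma,\tilde\eta)$.

**Proposition 3.** Let a DC model with $n\ge2$ be LES. After adding the same convex PWA map to $\gamma$ and $\eta$, some such form satisfies
$$\rho_1\|x\|^2\le V(w,x)\le\rho_2\|x\|^2,\qquad V(w',f(w,x))\le\rho_3V(w,x)$$
near the origin, for all $w,w'\in\mathcal W$, with $\rho_1,\rho_2>0$ and $\rho_3<1$.

*Proof.* Let $m_t(x)$ be the largest norm at time $t$ of a trajectory from $x$. With $T$ as in (3), put $v=m_0+\dots+m_{T-1}$. This function is Lipschitz and semialgebraic, with $v(0)=0$ and $v(x)\ge\|x\|$. Since $m_t(f(w,x))\le m_{t+1}(x)$, near the origin we have
$$v(f(w,x))\le v(x)-\|x\|/2.$$

For each $x$, the bounded semialgebraic function $\lambda\mapsto v(\lambda x)/\lambda$ has a limit as $\lambda\downarrow0$. The Lipschitz bound makes this convergence uniform on the unit sphere. By the lattice Stone–Weierstrass theorem, the limit can be approximated there by $g_1-g_2$, where $g_1,g_2$ are finite maxima of linear forms.

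Add $(Kg_1,Kg_2,0,\dots,0)$ to $\gamma$ and $\eta$, and put $\nu=(\tilde\eta_1-\tilde\eta_2)/K$ in the new decomposition. For a close approximation and large $K$, we have $|\nu(w,x)-v(x)|\le\|x\|/(4+4L)$ near the origin. Hence $\|x\|/2\le\nu(w,x)\le C\|x\|$ for some $C$, and
$$\nu(w',f(w,x))\le\nu(w,x)-\|x\|/4.$$
Take $V=\nu^2$. ∎

*Remark 2.* Proposition 3 concerns the class of Lyapunov functions. It does not assert that the particular LMIs of [1] are feasible.

### B. One Turing Machine per Scale

A Turing machine is *immortal* if it runs forever from some state and some bi-infinite tape. We use Hooper's theorem in the following form ([6]; see also [14]):

*From $(e,k)$ one can compute a one-tape machine over $\{0,1\}$ that is immortal if and only if $\varphi_e(k)$ does not halt.*

Its use in stability problems comes from [5], and the coding of tapes by real numbers is classical [16]. We add a clock that ties the choice of machine to $\delta$.

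**Lemma 3.** From $e$ one can compute a program with nine registers, and an algorithm listing integers $1\le N_1<N_2<\cdots$, such that the set of live values is
$$\{1/N_k:\ \varphi_e(k)\text{ does not halt}\}.$$

*Proof.* Let $\mathcal H_k$ be Hooper's machine for $(e,k)$, with states numbered by positive integers. Its instructions have the form $(q,a)\mapsto(q',b,D)$: in state $q$ reading $a$, write $b$, move in direction $D$ and enter $q'$.

*1) Listing the machines.* Construct a deterministic machine $\mathcal G$ with four counters $c_1,\dots,c_4$. Each instruction increments a counter, or tests it for zero and decrements it if positive. Started with zero counters, $\mathcal G$ performs stages $k=1,2,\dots$ forever.

In stage $k$, for each instruction of $\mathcal H_k$, it enters a control state labelled $\mathrm{out}(a,b,D)$ with $c_1=q$ and $c_2=q'$. It then enters a state labelled $\mathrm{end}$. Labelled states occur at no other time. Such a machine can be computed from $e$, because $c_3,c_4$ can simulate any finite number of work counters [15, Chapter 14]. Let $N_k$ be the number of steps taken to reach the $k$th $\mathrm{end}$.

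*2) Coding a tape.* For $a\in\{0,1\}$, let $\iota_a(y)=(y+2a)/3$ on $[0,1]$. The two images are disjoint. Assign an infinite binary word to every $y\in[0,1]$: the word of $\iota_a(y)$ is $a$ followed by the word of $y$, and points of $(1/3,2/3)$ have the zero word. Every binary sequence is the word of a point of the Cantor set.

*3) The program.* The registers are $\mu,c_1,\dots,c_4,\tau,p,y_L,y_R$. Finitely many distinct rational values of $\mu$ code the control state of $\mathcal G$ together with a binary flag. The register $\tau$ is a clock, and $p$ stores $\delta$ times a Turing machine state. The word of $y_R$ is the tape from the head rightwards. The word of $y_L$ is the remaining tape, read leftwards.

The following transitions are allowed. Primes denote new values, unmentioned registers are unchanged, and all registers must lie in $[0,1]$.

- **Step.** This is allowed unless the label is $\mathrm{end}$ and the flag is 1. Execute one instruction of $\mathcal G$ with unit $\delta$, and set $\tau'=\tau+\delta$. An increment is $c_i'=c_i+\delta$. The two branches of a test are $c_i=0$ and $c_i'=c_i-\delta$.
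- **Apply.** This requires a label $\mathrm{out}(a,b,D)$, flag 0 and $p=c_1$. Set the flag to 1 and $p'=c_2$. A right move requires $y_R=\iota_a(y_R')$ and $y_L'=\iota_b(y_L)$. A left move requires, for some $a'\in\{0,1\}$ and $\zeta\in[0,1]$,
$$y_R=\iota_a(\zeta),\qquad y_L=\iota_{a'}(y_L'),\qquad y_R'=\iota_{a'}(\iota_b(\zeta)).$$
- **Reset.** This requires label $\mathrm{end}$, flag 1 and $\tau=1$. Restore the initial control state, and set the flag, counters and clock to zero.

These conditions define a finite union of rational polytopes in $(\delta,y,y')$.

*4) Every live value has the stated form.* Consider an infinite run for $\delta>0$, with arbitrary initial registers. Without a Reset there can be at most $1/\delta$ Steps and one Apply. So Resets occur infinitely often.

Between two consecutive Resets, the counters are integer multiples of $\delta$, and $\mathcal G$ is simulated exactly from its initial configuration. Exactly one Apply occurs, during some stage $k$. The run cannot then pass the $k$th $\mathrm{end}$, so it resets there. This forces $N_k\delta=1$.

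The same $k$ is therefore used in every round. Each round performs one move of $\mathcal H_k$ on the configuration coded by $(p,y_L,y_R)$. Hence $\mathcal H_k$ is immortal.

*5) Every value of the stated form is live.* Suppose $\mathcal H_k$ is immortal, and put $\delta=1/N_k$. Code an immortal configuration with $y_L,y_R$ in the Cantor set. In each round, run $\mathcal G$ for $N_k$ steps, Apply when the required instruction appears in stage $k$, and Reset at the end.

No counter of $\mathcal G$ exceeds $N_k$ during these steps. Every state visited by $\mathcal H_k$ appears in a counter, so $p\le1$ as well. All registers stay in $[0,1]$, and the run is infinite. ∎

### C. Complexity and Rate of Convergence

Let $\mathcal S_e$ be the DC model obtained from Lemma 3 and Proposition 1. It has $n=20$ and $\mathcal W=[0,1]$, and its set of stall levels is
$$\{1/N_k:\ \varphi_e(k)\text{ does not halt}\}.\tag{6}$$

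**Theorem 1.** For rational DC models, LAS is $\Sigma^0_3$-complete and GAS is $\Pi^0_2$-complete. Both statements remain true for models with $n=20$, $\mathcal W=[0,1]$ and $\|f(w,x)\|\le\|x\|$.

*Proof.* By (6) and Lemma 2, $\mathcal S_e$ is GAS exactly when $\varphi_e(k)$ halts for all $k$. It is LAS exactly when $\varphi_e(k)$ halts for all but finitely many $k$. This proves hardness.

For membership, take any rational model and suppose $\inf_{t\ge1}M(r,t)=0$. Choose $T_0\ge1$ with $M(r,T_0)\le r$. Then
$$M(r,t+T_0)\le M(r,t)\qquad\text{for all }t.\tag{7}$$
Consequently $M(r,t')\le L^{T_0}M(r,t)$ whenever $t'\ge t$, so $M(r,t)\to0$. With all quantifiers over positive integers, we obtain
$$\begin{aligned}\text{LAS}&\iff\exists m\ \forall k\ \exists t:\ M(1/m,t)<1/k,\\
\text{GAS}&\iff\forall m,k\ \exists t:\ M(m,t)<1/k.\end{aligned}$$
The inner statements are decidable by Tarski's theorem. ∎

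**Corollary 1.** For every certificate scheme there is a rational GAS model, with $n=20$ and $\mathcal W=[0,1]$, that has no certificate.

*Proof.* By the recursion theorem, choose $e$ so that $\varphi_e(k)$ halts exactly when none of the first $k$ strings certifies $\mathcal S_e$. If a certificate existed, (6) would be infinite and $\mathcal S_e$ would not be LAS, a contradiction. So there is no certificate, (6) is empty, and $\mathcal S_e$ is GAS. ∎

**Theorem 2.** Let $\epsilon_t$ be a computable nonincreasing sequence of positive rationals tending to zero. There is a rational GAS model, with $n=20$ and $\mathcal W=[0,1]$, such that for every $r>0$,
$$M(r,t)\ge\epsilon_t\qquad\text{for all sufficiently large }t.$$

*Proof.* Given $e$, let $M_e$ and $N_k$ belong to $\mathcal S_e$. Let $t_k$ be the first time at which $\epsilon_t\le1/N_k$. The statement
$$M_e(1/N_k,\ t_{k+1})=1/N_k\tag{8}$$
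is decidable from $(e,k)$. By the recursion theorem, choose $e$ so that $\varphi_e(k)$ halts exactly when (8) holds.

If some $\varphi_e(k)$ did not halt, then $1/N_k$ would be a stall level. This would make (8) true, a contradiction. Hence $\mathcal S_e$ is GAS and (8) holds for every $k$.

If $1/N_k\le r$ and $t_k\le t\le t_{k+1}$, monotonicity gives
$$M_e(r,t)\ge M_e(1/N_k,t_{k+1})=1/N_k\ge\epsilon_t.$$
Since $t_k\to\infty$, these intervals cover all sufficiently large times. ∎

*Remark 3.* Computability is the exact limit in Theorem 2. For any rational GAS model, (7) expresses $\sup_{t'\ge t}M(1,t')$ as a maximum over $T_0$ consecutive times. This is a computable sequence decreasing to zero.

*Remark 4.* By Proposition 2, the $\Sigma^0_3$ bound and Theorem 2 require a moving partition, with uncertainty in both slopes and offsets. They do not require an unbounded domain, since $\mathcal S_e$ maps $\mathbb R^{20}$ into the unit cube.

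## VI. Examples

Two explicit low-dimensional systems show separately that the Lyapunov functions and the policies of [1] are insufficient for asymptotic stability.

### A. Oscillator with a Moving Wall

*1) System Model.* For $w\in[0,1]$, let
$$x^+=R\begin{bmatrix}x_1-\psi(w,x)\\x_2\end{bmatrix},\qquad
R=\frac15\begin{bmatrix}3&-4\\4&3\end{bmatrix},\qquad
\psi=\max\{0,\ x_1-w,\ wx_1-|x_2|\}.\tag{9}$$
The term $\psi$ describes a wall at distance $w$ and a damping sector that narrows as the wall approaches. With $b=(3/5,4/5)^\top$, this is a DC model with
$$A=R,\qquad\gamma=b|x_2|,\qquad\eta=b\max\{\pm x_2,\ x_1-w\pm x_2,\ wx_1\}.$$

*2) Analysis.* We use the Euclidean norm and measure angles in full turns.

**Theorem 3.** System (9) is GAS. No semialgebraic function $V$, continuous or not, satisfies
$$V(w,f(w,x))<V(w,x)\tag{10}$$
for all $w\in[0,1]$ and all nonzero $x$ in a neighbourhood of the origin.

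*Proof.* The number $(3+4i)/5$ is not an algebraic integer, so it is not a root of unity. Thus $R$ rotates by an irrational angle $\theta$.

If $x_1\le0$, then $\psi=0$. Otherwise $0\le\psi\le x_1$. Hence the norm never increases, and it is preserved only when $\psi=0$. A trajectory of constant positive norm would be a rotation orbit, dense in its circle. It would enter the set $\{x_1>0,\ |x_2|<x_1^2\}$. There, $\psi=0$ would require both $w\ge x_1$ and $wx_1\le|x_2|$, which is impossible. Lemma 2 gives GAS.

Now let $V$ be any function satisfying (10). By Dirichlet's theorem, there are coprime integers $a,q$, with $q$ arbitrarily large, such that $|\theta-a/q|<1/q^2$. Fix $w=1/q$ and consider the circle of radius $1/q$.

On this circle, $\psi$ is positive only on the arc $|x_2|<x_1/q$, whose angular length is below $1/(\pi q)$. Any $2q$ rotated copies of this arc fail to cover the circle. So for some $x$ on the circle, the points $x,Rx,\dots,R^{2q-1}x$ form a trajectory. By (10), there is a $c$ such that $V>c$ at the first $q$ points and $V<c$ at the last $q$.

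The points of each group lie within angle $1/q$ of the respective vertices of a regular $q$-gon. Each group therefore meets every open arc of angular length $3/q$. It follows that
$$\{x:\ \|x\|=1/q,\ V(1/q,x)>c\}$$
has at least $\lfloor q/3\rfloor$ boundary points in the circle. For semialgebraic $V$, these sets would have a uniformly bounded number of components, and hence of boundary points. ∎

*3) Discussion.* Theorem 3 excludes the Lyapunov candidates of [1] for every DC decomposition, even if their inequalities are checked exactly. Yet (9) is LES under arbitrary switching within any finite set of parameter values, because the proof of Proposition 2 applies to the common refinement of their partitions. Testing the vertices or a finite grid therefore gives a misleading picture of its convergence.

### B. A Plant with No Stabilizing PWA Policy

*1) System Model.* Let $x=(s,c,\mu,z)$, $w\in[0,1]^3$ and $u\in\mathbb R$. Put $\sigma=\operatorname{sat}(s)$ and $\Delta=\sigma w_1$, and define
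$$s^+=\max\{0,\sigma-\operatorname{viol}_{\mathcal R}\},\qquad c^+=\sigma w_2,\qquad\mu^+=\sigma w_3,\qquad z^+=u.\tag{11}$$
The set $\mathcal R$, in the variables $(w_1,\sigma,\Delta,c,\mu,z,c^+,\mu^+)$, requires $w_1=\sigma$ and one of these rules:

| Rule | $\mu$ | $\mu^+$ | Further conditions |
|---|---|---|---|
| (a) | $0$ | $\sigma/2$ | $c^+=c$ |
| (b) | $\sigma/2$ | $\sigma$ | $z\le0,\ c^+=c$ |
| (c) | $\sigma/2$ | $\sigma$ | $z\ge0,\ c^+=c-\Delta$ |
| (d) | $\sigma$ | $\sigma$ | $c^+=c-2\Delta$ |
| (e) | $\sigma$ | $0$ | $c=0$ |

By Lemma 1, this is a rational DC model. The uncertainty proposes an integer $c/\sigma^2$, the controller reports its parity through the sign of $u$, and the plant checks the answer by counting down.

A *semialgebraic controller* has the form
$$(u(t),\xi(t+1))=\kappa(\vartheta(t),\xi(t),w(t),x(t)).\tag{12}$$
Here $\kappa$ is an everywhere-defined semialgebraic map, $\xi$ is a finite-dimensional memory, and $\vartheta(t)$ is any prescribed sequence of gain vectors of fixed dimension. The class includes the policies of [1] for every decomposition, even with full observation and time-varying gains.

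*2) Analysis.*

**Theorem 4.** A bounded $C^\infty$ state feedback makes (11) GAS. Under every controller (12), there are trajectories starting arbitrarily near the origin that do not converge to it.

*Proof.* Take $u=e^{-1/s}\cos(\pi c/s^2)$ for $s>0$, and $u=0$ otherwise. This feedback is smooth and satisfies $|u|\le\sigma$, so (5) holds in closed loop.

Suppose $\delta$ is a stall level. As in Proposition 1, from time 1 onwards we have $s=\delta$ and $\Delta=\delta^2$, and some rule holds at every step. Rule (d) cannot repeat forever, since $c^+\ge0$. The rules therefore occur in cycles: (a), then (b) or (c), then zero or more uses of (d), then (e).

Consider the value $c$ at the start of a cycle. At the next step, $z=e^{-1/\delta}\cos(\pi c/\delta^2)$. If (b) is used, reaching (e) forces $c/\delta^2$ to be an even integer, so $z>0$. If (c) is used, it forces an odd integer, so $z<0$. Each conclusion contradicts the rule used. Lemma 2 gives GAS.

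Now fix a controller (12), and suppose $x(t)=(\delta,0,\delta,z)$ with $0<\delta\le1$. For $v\in[0,1]$, choose
$$w(t)=(\delta,v,0),\qquad w(t+1)=(\delta,v,1/2).$$
These choices satisfy (e) and (a). They lead to $x(t+2)=(\delta,\delta v,\delta/2,Z(v))$, where $Z(v)=u(t+1)$ is semialgebraic jointly in $v$ and $(\delta,z,\xi(t),\vartheta(t),\vartheta(t+1))$. Hence $\{v:Z(v)>0\}$ has at most $m$ components, for some $m\ge1$ depending only on $\kappa$.

Let $\delta\le1/(2m)$. Some $j\in\{0,\dots,2m\}$ satisfies $(-1)^jZ(j\delta)\le0$. Otherwise the $m+1$ even indices would give points in distinct components. Choose $v=j\delta$.

The uncertainty can now use (b) if $j$ is even, or (c) if $j$ is odd, followed by $\lfloor j/2\rfloor$ uses of (d). The state again has the form $(\delta,0,\delta,z')$. Repeating this from $x(0)=(\delta,0,\delta,0)$ keeps $s(t)=\delta$ forever. ∎

*3) Discussion.* This separation cannot occur with a static partition. In that case $f$ agrees near the origin with a map $f_0$ that is positively homogeneous in $x$. Suppose a feedback with $\|u\|\le C\|x\|$ near the origin achieves LAS, and define
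$$J_0(x)=\|x\|,\qquad J_{i+1}(x)=\min_{\|u\|\le C\|x\|}\max_{w\in\mathcal W}J_i(f_0(w,x)+Bu).$$
These functions are continuous, homogeneous and semialgebraic. For some $T$, the given feedback shows that $J_T(x)\le\|x\|/2$ on a small sphere, and hence everywhere. Applying the lexicographically least minimizers for $J_T,\dots,J_1$ periodically gives a controller (12) that achieves LES.

## VII. Conclusion

For $n\ge2$, the Lyapunov functions proposed by Nair and Stürz cover local exponential stability once the decomposition may be changed. With a static partition, this is all of local asymptotic stability. With a moving partition, robust local asymptotic stability of rational models is $\Sigma^0_3$-complete, convergence can be as slow as any computable rate, and no certificate scheme is complete. One scalar parameter suffices for these results. The dimension 20 has not been optimized, and we leave the least dimension for $\Sigma^0_3$-completeness open.

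## References

[1] S. H. Nair and Y. R. Stürz, "Control of uncertain PWA systems using difference-of-convex decompositions," arXiv:2209.12990, 2022.

[2] G. Ferrari-Trecate, F. A. Cuzzola, D. Mignone, and M. Morari, "Analysis of discrete-time piecewise affine and hybrid systems," *Automatica*, vol. 38, 2002.

[3] L. B. Groff, G. Valmorbida, and J. M. Gomes da Silva Jr., "Stability analysis of piecewise affine discrete-time systems," in *IEEE Conference on Decision and Control*, 2019.

[4] S. Vahedi Noori, B. Hu, G. Dullerud, and P. Seiler, "A complete set of quadratic constraints for repeated ReLU and generalizations," arXiv:2407.06888, 2024.

[5] V. D. Blondel, O. Bournez, P. Koiran, and J. N. Tsitsiklis, "The stability of saturated linear dynamical systems is undecidable," *Journal of Computer and System Sciences*, vol. 62, pp. 442–462, 2001.

[6] P. K. Hooper, "The undecidability of the Turing machine immortality problem," *Journal of Symbolic Logic*, vol. 31, pp. 219–234, 1966.

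[7] A. M. Ben-Amram, "Mortality of iterated piecewise affine functions over the integers: Decidability and complexity," *Computability*, vol. 4, 2015.

[8] M. Korda, "Lyapunov stability of polynomial vector fields is undecidable," arXiv:2609.22058, 2026.

[9] I. O. Shevchenko, J. Liu, and X. Liu, "Global asymptotic stability of homogeneous polynomial vector fields is undecidable," arXiv:2610.12434, 2026.

[10] A. A. Ahmadi and B. El Khadir, "A globally asymptotically stable polynomial vector field with rational coefficients and no local polynomial Lyapunov function," arXiv:1803.06087, 2018.

[11] "Converse Lyapunov theorems for planar singularities and two oscillatory modes," arXiv:2612.28914, 2026.

[12] S. Basu, R. Pollack, and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, 2006.

[13] R. I. Soare, *Recursively Enumerable Sets and Degrees*. Springer, 1987.

[14] J. Kari and N. Ollinger, "Periodicity and immortality in reversible computing," in *Mathematical Foundations of Computer Science*, 2008.

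[15] M. L. Minsky, *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

[16] P. Koiran, M. Cosnard, and M. Garzon, "Computability with low-dimensional dynamical systems," *Theoretical Computer Science*, vol. 132, 1994.
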